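\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gf}{\Gamma_{f}}
\newcommand{\GS}{\Gamma_{\mathcal{S}}}
\newcommand{\Err}{\mathit{Error}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Counting Signs: An Elementary Generalization Analysis for Algorithm Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Wu et al.\ state a generalization bound for neural algorithm selectors that use predefined algorithm features. Their argument relies on the Ledoux--Talagrand contraction inequality, a layer-peeling lemma and a margin theorem. We give a self-contained proof that uses only a count over two signs and the bounded differences inequality. The resulting estimate has rate $\sqrt{\log(8l)/n}$ for depth $l$ and sample size $n$, where the standard argument gives $\sqrt{l/n}$. It implies the bound of Wu et al.\ at every depth whenever the largest feature norm is at least $\log(n+1)/\sqrt n$, and in particular for normalized features. Some such condition is necessary: the printed bound is false for feature norms of order $o(1/\sqrt n)$. We also show that the companion bound for adaptive features is false, and we give a valid complexity estimate for that model.
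\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

An algorithm selector predicts which of several algorithms suits a given problem instance \cite{rice}. It may read a description of the problem alone, or descriptions of both the problem and the algorithm. Wu et al.\ \cite{wu} study neural selectors of the second kind. Their Theorem~2 concerns \emph{adaptive} algorithm features, which are learned during training. Their Theorem~4 concerns \emph{predefined} features, which are fixed beforehand. All their conclusions about inductive learning rest on Theorem~4, and it is the main theorem that we reprove.

The difficulty is to bound the Rademacher complexity of networks whose layers have bounded Frobenius norms. Earlier approaches fall into two groups. \emph{Peeling} arguments remove one layer at a time with the contraction inequality \cite{lt}, at the cost of a factor two per layer \cite{nts}. Golowich, Rakhlin and Shamir \cite{grs} peel inside an exponential moment, which reduces the total cost to $\sqrt l$. This is the simplest earlier argument we know, and \cite{wu} follows it. Sellke \cite{sellke} refines it under additional operator norm constraints, and Nakhleh and Nowak \cite{nn} extend it to other activations. \emph{Approximation} arguments replace the network by a smaller one and then estimate covering numbers. They include the rank-one replacement in \cite{grs} and the random compression of Shamir \cite{shamir}, and they give the rate $n^{-1/4}$ up to logarithmic factors.

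Neither group directly yields the bound in \cite{wu}. Its leading term has rate $n^{-1/4}$, with no logarithm and no dependence on depth. The factor $\sqrt l$ is too large for this once $l\gg\sqrt n$, and the calculation in \cite{wu} contains two slips, identified in Section~5. Our findings are as follows.
\begin{itemize}
\item \emph{Counting can replace contraction.} Both the activation and the margin loss can be written with absolute values. For the absolute value, a count over two signs compares tail probabilities directly (Lemma~\ref{fold}). Passing a layer then takes one union bound. No lemma of \cite{wu} is assumed, and every tool in the proof of the main theorem is proved here.
\item \emph{The same union bound handles all depths.} After a small change, each layer adds a small probability instead of doubling the previous one. The depth factor becomes $\sqrt{\log(8l)}$ (Theorems~\ref{rad} and~\ref{gen}), with no approximation or covering argument. To our knowledge this dependence on depth is new.
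\item \emph{The printed statements need correction.} We obtain Theorem~4 of \cite{wu} under a weak condition on the scale of the features (Corollary~\ref{wuform}). Up to a logarithm, this condition is necessary (Proposition~\ref{scale}). Their Corollary~3 follows exactly as stated. Their Theorem~2 fails even for features of unit norm (Proposition~\ref{adaptive}).
\end{itemize}

Several ingredients have precedents. Lemma~\ref{fold} is a version of the compression argument behind the reverse Sauer inequality \cite{br}, and it proceeds one coordinate at a time, as the proof of contraction does. Iterated convex hulls are used to describe networks in \cite{nts,nn}. The loss of norm across layers is used against depth, in other ways, in \cite{grs,sellke,shamir}. The passage from complexity to margin error follows \cite{kp,kst}.

\section{Models and Learning Settings}

This section fixes the two models and states the bound to be proved.

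\subsection{Networks and Notation}

Let $\cF$ be the class of real-valued networks
\[
f(x)=W^{(l)}\phi^{(l-1)}\bigl(W^{(l-1)}\cdots\phi^{(1)}(W^{(1)}x)\bigr),
\qquad \|W^{(i)}\|_F\le R_i,
\]
with $R_i>0$ and arbitrary widths. Each activation acts coordinatewise, is $1$-Lipschitz, and satisfies $\phi(at)=a\phi(t)$ for $a\ge0$. In Model$_b$, the input $x$ consists of problem features and predefined algorithm features. In Model$_a$, a one-hot input first selects a column of a matrix $W^{(0)}$. That column holds the features of a problem and the learned embedding of an algorithm.

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. For $g\in\mathbb{R}^n$ we write $|g|=(|g_1|,\dots,|g_n|)$. The vector $\sigma$ is uniform on $\{\pm1\}^n$.

\subsection{Transductive and Inductive Errors}

In the transductive setting, a fixed data set is split at random into a training set $\cS$ and a test set $\cT$, and the errors are the average losses on the two parts.

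In the inductive setting, $\cS$ consists of $n$ independent copies $(x_j,y_j)$ of a pair $(x,y)$ with $y\in\{\pm1\}$. For a margin $\gamma$, the errors are
\[
\Err_{\cT}(f)=\Pb\bigl(yf(x)<0\bigr),\qquad
\Err_{\cS}(f)=\tfrac1n\,\#\{j:y_jf(x_j)<\gamma\}.
\]
These are the conventions used in the proof in \cite{wu}, where $n$ is written as $|\cS_{\mathcal P}|\cdot|\cS_{\mathcal A}|$, the number of problems times the number of algorithms. Independence is required there as it is here. We make no claim about dependent pairs or distribution shift.

\begin{definition}
(Empirical Rademacher Complexity) For a class $\cH$ of real functions and a sample $z_1,\dots,z_n$,
\[
\Rad(\cH)=\frac1n\,\E_\sigma\sup_{h\in\cH}\sum_{j}\sigma_jh(z_j).
\]
\end{definition}

Put
\[
\Gf=\prod_{i=1}^lR_i,\qquad \GS=\max_j\|x_j\|^2,\qquad
c_1=\sqrt{\log\log_2(4/\gamma)}+\sqrt{\log(1/\delta)}.
\]
We take $0<\delta<1$ and $0<\gamma\le2$, since $c_1$ is not real for larger $\gamma$. Theorem~4 of \cite{wu} asserts that, with probability at least $1-\delta$, for all $f\in\cF$ and all $\gamma$,
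\begin{equation}\label{target}
\Err_{\cT}(f)\le \Err_{\cS}(f)+\mathcal O(Q)+\mathcal O\Bigl(\frac{c_1}{\sqrt n}\Bigr),
\qquad
Q=\frac{\sqrt{(\log2)\,l\,\Gf\GS+\Gf^2\GS^{3/2}n^{1/2}}}{\gamma\sqrt n}.
\end{equation}

\section{Generalization Error with Adaptive Features}

Fix $\delta$, the ratio $|\cT|/|\cS|<1$, and a $1$-Lipschitz loss. Let $L$ be the Lipschitz constant of the layers after $W^{(0)}$, and let $\|W^{(0)}\|_2$ be the spectral norm. Theorem~2 of \cite{wu} then asserts that, with probability at least $1-\delta$ and uniformly over the class,
\begin{equation}\label{trans}
\Err_{\cT}(f)-\Err_{\cS}(f)\le
\mathcal O\Bigl(\frac{L\|W^{(0)}\|_2}{|\cS|}+\frac1{\sqrt{|\cS|}}\Bigr).
\end{equation}

\begin{proposition}\label{adaptive}
Inequality \eqref{trans} is false, even for linear models with features of unit norm.
\end{proposition}

\begin{proof}
Take one algorithm, with embedding zero, and $3m$ problems whose features are the standard basis vectors of $\mathbb R^{3m}$. Then $\|W^{(0)}\|_2=1$. Let all labels be $0$, let the loss be $\min(1,|f-y|)$, and let $|\cS|=2m$ and $|\cT|=m$. Consider the maps $z\mapsto\ip wz$ with $\|w\|\le L=\sqrt m$. For every split, the indicator vector of $\cT$ is an admissible $w$. It has training error $0$ and test error $1$, while the right side of \eqref{trans} is $\mathcal O(m^{-1/2})$.
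\end{proof}

Corollary~\ref{modela} below gives a valid complexity bound for Model$_a$.

\section{Generalization Error with Predefined Features}

We begin with the two tools. The first says that taking absolute values cannot increase the number of sign vectors that exceed a threshold.

\begin{lemma}\label{fold}
(Counting) For every set $G\subseteq\mathbb R^n\times\mathbb R$,
\[
\Pb\bigl(\exists (g,b)\in G:\ \ip\sigma{|g|}>b\bigr)\le
\Pb\bigl(\exists (g,b)\in G:\ \ip\sigma g>b\bigr).
\]
Consequently $\E\sup_{g\in V}\ip\sigma{|g|}\le\E\sup_{g\in V}\ip\sigma g$ for every nonempty bounded $V\subseteq\mathbb R^n$.
\end{lemma}

\begin{proof}
It suffices to insert the absolute value in one coordinate $j$ at a time. Fix the other signs and absorb their contribution into $b$. If $\sigma_j=-1$ succeeds after the change, then $-|g_j|>b$ for some pair, so both signs succeeded before. If $\sigma_j=+1$ succeeds after the change, then $|g_j|>b$ for some pair, so at least one sign succeeded before. Hence the number of successful signs does not increase. The second claim follows by taking $G=V\times\{b\}$ and integrating over $b$.
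\end{proof}

The second is the classical inequality of McDiarmid \cite{mcd}. We include its usual proof for completeness.

\begin{lemma}\label{bd}
(Bounded Differences) Let $F$ be a function of independent variables that changes by at most $d_j$ when the $j$-th variable is changed. Then, for $t\ge0$,
\[
\Pb(F\ge\E F+t)\le\exp\Bigl(-2t^2\big/\textstyle\sum_j d_j^2\Bigr).
\]
In particular, if $\sum_jd_j^2\le4$, then for every $a$,
\begin{equation}\label{two}
\Pb(F\le a)\,\Pb(F\ge a+t)\le e^{-t^2/4}.
\end{equation}
\end{lemma}

\begin{proof}
Reveal the variables in order. Given the past, the $j$-th increment of the conditional mean of $F$ is centered and lies in an interval of length $d_j$. The second derivative of its log moment generating function is a variance on that interval, so it is at most $d_j^2/4$. Thus $\E e^{\lambda(F-\E F)}\le e^{\lambda^2\sum d_j^2/8}$, and Markov's inequality gives the first claim. For \eqref{two}, apply it to $F-F'$, where $F'$ is an independent copy of $F$.
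\end{proof}

The idea of the next proof is that each neuron computes a weighted difference of two nonnegative vectors. A union bound over the two terms would double the probability at each layer. However, such a difference is no larger in maximum norm than its larger term. If every vector receives a bonus proportional to this norm, the smaller term must therefore reach the threshold without a bonus, which is much less likely.

\begin{theorem}\label{rad}
For every sample $x_1,\dots,x_n$,
\[
\Rad(\cF)\le\frac{9\,\Gf}{n}\sqrt{\log(8l)\sum_j\|x_j\|^2}.
\]
\end{theorem}

\begin{proof}
Write $\rho_j=\|x_j\|$ and discard the zero inputs, since $f(0)=0$. By homogeneity, assume that every $R_i=1$ and that $\sum_j\rho_j^2=1$. We must show that $Z=\sup_f\sum_j\sigma_jf(x_j)$ has mean at most $9\sqrt{\log(8l)}$.

Define convex subsets of $\mathbb R^n$ by
\[
U_1=\{(\rho_j+\ip w{x_j})_j:\|w\|\le1\},\qquad
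V_k=\conv(U_k\cup-U_k),\qquad
U_{k+1}=\conv\{|g|:g\in V_k\}.
\]
The vectors in $U_k$ are nonnegative, so $U_k\subseteq U_{k+1}$ and $V_k\subseteq V_{k+1}$. Each activation has the form $\phi(t)=\alpha t+\beta|t|$ with $|\alpha|+|\beta|=\max|\phi(\pm1)|\le1$. It therefore maps $V_k$ into $V_{k+1}$.

On the sample, a neuron in layer $k$ with weight row $w$ has its pre-activation in $\|w\|V_k$. For $k=1$ this follows from $g=\frac12(\rho+g)-\frac12(\rho-g)$. Suppose that layer $k$ has rows $w_i$ and pre-activations $\|w_i\|g_i$ with $g_i\in V_k$. A row $a$ of the next layer then produces $\sum_ia_i\|w_i\|\phi(g_i)$, which lies in $\|a\|V_{k+1}$ because $\sum_i|a_i|\|w_i\|\le\|a\|$. In particular, $(f(x_j))_j\in V_l$ for every $f\in\cF$.

Let $\|u\|_*=\max_j|u_j|/\rho_j$. For $C\ge0$ and $\tau>0$, define the events
\[
A_k=\{\exists u\in U_k:\ip\sigma u>\tau\},\qquad
B_k=\{\exists u\in U_k:\ip\sigma u+C\|u\|_*>\tau\}.
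\]

\emph{Step 1: $\Pb(B_{k+1})\le\Pb(B_k)+\Pb(A_k)$.}
By convexity, on $B_{k+1}$ some $g\in V_k$ satisfies $\ip\sigma{|g|}+C\|g\|_*>\tau$. Replacing $g$ by $-g$ if necessary, we may restrict to the vectors
\[
g=pu-qv,\qquad u,v\in U_k,\quad p,q\ge0,\quad p+q=1,\quad p\|u\|_*\ge q\|v\|_*.
\]
By Lemma~\ref{fold} with $b=\tau-C\|g\|_*$, the probability of $B_{k+1}$ is at most the probability that one of these vectors satisfies $\ip\sigma g+C\|g\|_*>\tau$. Since $u,v\ge0$, we have $\|g\|_*\le p\|u\|_*$, and so
\[
\ip\sigma g+C\|g\|_*\le p\bigl(\ip\sigma u+C\|u\|_*\bigr)+q\ip{-\sigma}v.
\]
The right side exceeds $\tau$ only if $\sigma\in B_k$ or $-\sigma\in A_k$.

\emph{Step 2: $\Pb(A_k)\,(1-\Pb(B_k))\le e^{-C^2/4}$.}
The function
\[
F(\sigma)=\sup_{u\in U_k\setminus\{0\}}\frac{\ip\sigma u-\tau}{\|u\|_*}
\]
is finite and changes by at most $2\rho_j$ when $\sigma_j$ is flipped. It is positive on $A_k$ and at most $-C$ outside $B_k$. Apply \eqref{two}.

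\emph{Step 3: summing over the layers.}
Choose $C=2\sqrt{\log(8l)}$ and $\tau=2C+3$. Let
\[
X=\sup_{u\in U_1}\ip\sigma u=\ip\sigma\rho+\Bigl\|\sum_j\sigma_jx_j\Bigr\|.
\]
The first summand is odd in $\sigma$ and the second is even, so $\E X^2=2$. Since $\|u\|_*\le2$ on $U_1$, we get $\Pb(B_1)\le\Pb(X>3)\le\frac14$. As long as $\Pb(B_k)\le\frac12$, Steps~2 and~1 give
\[
\Pb(A_k)\le\frac1{4l},\qquad \Pb(B_{k+1})\le\Pb(B_k)+\frac1{4l}.
\]
By induction, these inequalities hold for all $k\le l$.

If $Z>\tau$, then $\sigma$ or $-\sigma$ lies in $A_l$. Hence $\Pb(Z\le\tau)\ge\frac12$. Because $|f(x_j)|\le\rho_j$, inequality \eqref{two} applies to $Z$ and gives
\[
\E Z\le\tau+\int_0^\infty2e^{-t^2/4}\,dt
=4\sqrt{\log(8l)}+3+2\sqrt\pi\le9\sqrt{\log(8l)}.\qedhere
\]
\end{proof}

To recover only the $\sqrt l$ bound of \cite{grs}, up to its constant, the bonus and Step~2 are not needed. With $C=0$, Step~1 reads $\Pb(A_{k+1})\le2\Pb(A_k)$. By Lemma~\ref{bd}, $\Pb(Z>\tau)\le2^l\,\Pb(X>\tau)\le2^le^{-(\tau-1)^2/8}$ for $\tau\ge1$, so $\E Z=\mathcal O(\sqrt l)$.

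We now pass from complexity to test error. Lemma~\ref{fold} again takes the place of contraction.

\begin{theorem}\label{gen}
With probability at least $1-\delta$, for all $f\in\cF$ and all $0<\gamma\le2$,
\[
\Err_{\cT}(f)\le\Err_{\cS}(f)+38M+\frac{3c_1}{\sqrt n},
\qquad M=\frac{\Gf\sqrt{\GS\log(8l)}}{\gamma\sqrt n}.
\]
\end{theorem}

\begin{proof}
For $\theta>0$, the ramp function
\[
h_\theta(t)=\frac12+\frac{|t-\theta|-|t|}{2\theta}
\]
lies between the indicators of $t<0$ and of $t<\theta$. Let $\cH_\theta=\{(x,y)\mapsto h_\theta(yf(x)):f\in\cF\}$. Apply Lemma~\ref{fold} to each of the two absolute values. Additive constants and fixed signs do not affect Rademacher complexity, so $\Rad(\cH_\theta)\le\Rad(\cF)/\theta$.

Write $z_j=(x_j,y_j)$ and $D_\theta=\sup_{h\in\cH_\theta}\bigl(\E h-\frac1n\sum_jh(z_j)\bigr)$. Introduce an independent sample $(z_j')$ and swap each pair $z_j,z_j'$ at random. This gives
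\[
\E D_\theta\le\E\sup_{h\in\cH_\theta}\frac1n\sum_j\sigma_j\bigl(h(z_j')-h(z_j)\bigr)\le2\,\E\Rad(\cH_\theta).
\]
Thus $D_\theta-2\Rad(\cH_\theta)$ has nonpositive mean. It changes by at most $3/n$ when one example is replaced. Apply Lemma~\ref{bd} at $\theta_k=2^{1-k}$ with failure probability $\delta/(2k^2)$. With probability at least $1-\delta$, for all $k\ge1$,
\[
D_{\theta_k}\le\frac{2\Rad(\cF)}{\theta_k}+3\sqrt{\frac{\log(2k^2/\delta)}{2n}}.
\]
Given $\gamma$, choose $k$ with $\theta_k<\gamma\le2\theta_k$, so that $k\le\log_2(4/\gamma)$. By Theorem~\ref{rad},
\[
\Err_{\cT}(f)-\Err_{\cS}(f)\le D_{\theta_k}\le36M+\frac{2+3c_1}{\sqrt n}.
\]
If $\Gf\sqrt{\GS}\ge\gamma$, then $1/\sqrt n\le M$ and the claim follows. Otherwise every training margin is below $\gamma$, so $\Err_{\cS}(f)=1$ and the claim is trivial.
\end{proof}

Theorem~\ref{gen} needs no assumption on the features. It remains to compare $M$ with the quantity $Q$ in \eqref{target}.

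\begin{corollary}\label{wuform}
(Theorem~4 of \cite{wu}, with a scale condition) On the event of Theorem~\ref{gen}, suppose that $\sqrt{n\GS}\ge\log(n+1)$, as is always the case when $\GS\ge1$. Then, for all $f\in\cF$ and all $0<\gamma\le2$,
\[
\Err_{\cT}(f)\le\Err_{\cS}(f)+152\,Q+\frac{3c_1}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Errors lie in $[0,1]$, so it suffices to show that $\min(1,M)\le4Q$. With $s=\sqrt{n\GS}$ and $K=\Gf s/(\gamma n)$,
\[
M^2=K^2\log(8l),\qquad Q^2=K^2\Bigl(\frac{l\log2}{\Gf}+s\Bigr).
\]
If $l\le n^2$, then $\log(8l)\le4\log(n+1)\le4s$. If $l\ge\Gf^2$, then $\log(8l)\le3\sqrt l\log2\le3l(\log2)/\Gf$. In both cases $M\le2Q$. In the remaining case $\Gf>n$, so $Q^2\ge s^3/4\ge(\log2)^3/4>1/16$.
\end{proof}

Corollary~3 of \cite{wu} needs no correction. Its hypotheses include $\GS>1$ and $l\log2\le\sqrt n$. They give $\log(8l)\le3\sqrt n$, and hence $M\le\sqrt3\,\Gf\GS^{3/4}/(\gamma n^{1/4})$, which is the term stated there.

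Theorem~\ref{rad} also applies to adaptive features. Let $N=|\cS|+|\cT|$. Let $\xi_1,\dots,\xi_N$ be independent, equal to each of $\pm1$ with probability $|\cS||\cT|/N^2$, and zero otherwise. The transductive Rademacher complexity \cite{ep} is $\bigl(\frac1{|\cS|}+\frac1{|\cT|}\bigr)\E\sup_f\sum_j\xi_jf(x_j)$.

\begin{corollary}\label{modela}
Consider Model$_a$ with $\|W^{(0)}\|_F\le R_0$ and with later layers as in $\cF$. Its transductive Rademacher complexity is at most
\[
9R_0\Gf\sqrt{2\log(8l+8)\Bigl(\frac1{|\cS|}+\frac1{|\cT|}\Bigr)}.
\]
\end{corollary}

\begin{proof}
The model is a network of depth $l+1$ on unit vectors, whose first activation is the identity. Condition on $J=\{j:\xi_j\ne0\}$, apply Theorem~\ref{rad}, and use $\E\sqrt{|J|}\le\sqrt{2|\cS||\cT|/N}$.
\end{proof}

\section{Impact of the Feature Scale}

Multiplying the features by $\varepsilon$ and the first layer by $1/\varepsilon$ changes no prediction. It leaves $M$ unchanged, but it multiplies $Q$ by $\sqrt\varepsilon$. The following example shows that Corollary~\ref{wuform} therefore needs a scale condition.

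\begin{proposition}\label{scale}
For every positive sequence $r_n=o(n^{-1/2})$, inequality \eqref{target} fails along a sequence of examples with $\GS=r_n^2$.
\end{proposition}

\begin{proof}
Write $r=r_n$. Let $x$ be uniform on $\{re_1,\dots,re_{2n}\}$ and let $y=1$. Take $l=1$, $\gamma=1$, $\delta=\frac12$ and $R_1=\sqrt{2n}/r$. Given the sample, set $w_i=1/r$ if $re_i$ was observed, and $w_i=-1/r$ otherwise. Then $f=\ip w\cdot$ belongs to $\cF$ and takes the values $\pm1$. For every sample, $\Err_{\cS}(f)=0$ and $\Err_{\cT}(f)\ge\frac12$. However, $Q^2\le3r\sqrt n\to0$ and $c_1/\sqrt n\to0$.
\end{proof}

The invariance under rescaling is lost in the proof of Theorem~3 of \cite{wu}. There the factor $\Gf$ is not squared in the bounded differences estimate, and the mean term is divided by the exponential parameter $\lambda$ once too often.

\section{Conclusion}

A count over two signs and the bounded differences inequality suffice to prove a generalization bound for selectors with predefined algorithm features. The bound holds at every feature scale, decays as $n^{-1/2}$, and grows with depth only as $\sqrt{\log(8l)}$. The slower rate $n^{-1/4}$ in \cite{wu} is therefore not a cost of inductive learning.

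The printed form \eqref{target} holds for $\GS\ge\log^2(n+1)/n$ and fails for $\GS=o(1/n)$. We have not decided whether it holds uniformly in depth in the logarithmic window between these ranges. We also do not know whether the factor $\sqrt{\log(8l)}$ can be removed.

\begin{thebibliography}{99}
\bibitem{rice} J.~R. Rice, ``The algorithm selection problem,'' \emph{Advances in Computers}, vol.~15, 1976.
\bibitem{wu} X.~Wu, Y.~Zhong, J.~Wu, Y.~Huang, S.~Wu, and K.~C. Tan, ``Unlock the power of algorithm features: A generalization analysis for algorithm selection,'' arXiv:2405.11349, 2024.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{nts} B.~Neyshabur, R.~Tomioka, and N.~Srebro, ``Norm-based capacity control in neural networks,'' in \emph{Conference on Learning Theory}, 2015.
\bibitem{grs} N.~Golowich, A.~Rakhlin, and O.~Shamir, ``Size-independent sample complexity of neural networks,'' in \emph{Conference on Learning Theory}, 2018; arXiv:1712.06541.
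\bibitem{sellke} M.~Sellke, ``On size-independent sample complexity of ReLU networks,'' arXiv:2306.01992, 2023.
\bibitem{nn} J.~Nakhleh and R.~D. Nowak, ``Deep neural variation spaces: A unifying perspective on depth and complexity,'' arXiv:2607.05546, 2026.
\bibitem{shamir} O.~Shamir, ``A sample complexity bound for deep neural networks with Frobenius and operator norm constraints,'' arXiv:2612.08890, 2026.
\bibitem{br} B.~Bollob\'as and A.~J. Radcliffe, ``Defect Sauer results,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~72, 1995.
\bibitem{kp} V.~Koltchinskii and D.~Panchenko, ``Empirical margin distributions and bounding the generalization error of combined classifiers,'' \emph{Annals of Statistics}, vol.~30, 2002.
\bibitem{kst} S.~M. Kakade, K.~Sridharan, and A.~Tewari, ``On the complexity of linear prediction: Risk bounds, margin bounds, and regularization,'' in \emph{Advances in Neural Information Processing Systems}, 2008.
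\bibitem{mcd} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem{ep} R.~El-Yaniv and D.~Pechyony, ``Transductive Rademacher complexity and its applications,'' \emph{Journal of Artificial Intelligence Research}, vol.~35, 2009.
\end{thebibliography}

\end{document}
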